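# From Imitation Games to the Cost of an Unknown Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

The imitation game algorithm of McLennan and Tourky (2005) computes approximate fixed points without being told the domain of the function. We determine how many function evaluations this ignorance costs, in each fixed dimension $d\ge2$. Let $f$ be an $L$-Lipschitz self-map, $L\ge2$, of an unknown compact convex set that contains the origin and lies in the unit ball, and suppose that $f$ may never be evaluated outside this set. For small $\varepsilon$, the best deterministic procedure for finding $x$ with $\|f(x)-x\|\le\varepsilon$ uses
$$\Theta\big((L/\varepsilon)^{d-1}\,\varepsilon^{-(d+1)/(2d)}\big)$$
evaluations in the worst case. For a known domain the order is $(L/\varepsilon)^{d-1}$. Randomized procedures also pay a polynomial penalty: they need $\Omega(\varepsilon^{-(d-1/2)})$ evaluations in expectation.

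**Keywords:** Imitation games, approximate fixed point, unknown domain, query complexity, topological degree, Kakutani's fixed point theorem.

## 1 Introduction

We find the order of the number of evaluations that a deterministic procedure needs to compute an approximate fixed point when it does not know where the function is defined. The dimension $d\ge 2$ is fixed, and computations other than evaluations are not counted.

The question comes from McLennan and Tourky (2005). Given points $x_1,\dots,x_m$ of a compact convex set $C$ and their images $y_1,\dots,y_m$, their algorithm solves an imitation game and uses the equilibrium to form $x_{m+1}$ as an average of the images. Convexity places $x_{m+1}$ in $C$, whatever $C$ may be. They single this out as an advantage over simplicial methods, which start from a description of the domain. It is natural to ask what has to be given up in exchange, and whether their algorithm gives up more than it must.

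Call a procedure *domain free* if, starting from one point of an unknown $C$, it never evaluates the function outside $C$. Normalize so that the starting point is the origin and $C$ lies in the unit ball. For Lipschitz constant $L\ge2$ and small tolerance $\varepsilon$, we show that the least worst case cost of a deterministic domain free procedure has order
$$\Big(\frac L\varepsilon\Big)^{d-1}\Big(\frac1\varepsilon\Big)^{\frac{d+1}{2d}} \tag{1}$$
(Theorems 7 and 12). The first factor is the cost for a known domain, found by Chen and Deng (2008), so the second is the cost of ignorance. The procedure that attains (1) needs neither $L$ nor a bound on $C$.

For fixed $L\ge 2$ the exponents of $1/\varepsilon$ compare as follows. The last row assumes that the most recent pure strategy is selected whenever it is an equilibrium.

| | general $d$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Best procedure, known domain | $d-1$ | $1$ | $2$ |
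| Best deterministic domain free procedure | $d-\frac12+\frac1{2d}$ | $7/4$ | $8/3$ |
| Imitation game algorithm | $d$ | $2$ | $3$ |

The exponent has a simple origin. A domain free procedure is confined to the convex hull of the points it has seen. A bisection search on a grid of mesh about $\varepsilon/L$ finds either an approximate fixed point or an image that lies outside the hull by a distance of order $\varepsilon$. The second outcome can occur $E=O(\varepsilon^{-(d+1)/2})$ times. Successive searches share their coarse steps, with the result that $E$ of them cost only $O(E^{1/d})$ times the bound for one.

Most of our effort goes into showing that nothing better is possible. An adversary hides the fixed point in one small cube after another. To change cubes it travels just outside the hull, where the procedure cannot have looked. Its route follows a family of paraboloids, so that each journey enlarges the hull by only a small cap. The same route shows that randomized procedures have exponent at least $d-\frac12$ (Theorem 13). We do not determine their exact exponent.

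Section 2 reviews earlier work. Section 3 defines domain free procedures and computes the cost of the imitation game algorithm. The upper bound is proved in Section 4 and the lower bounds in Section 5. Section 6 records two extensions and some open questions.

## 2 Historical Background

The computation of Brouwer fixed points by path following goes back to Scarf (1967). Hirsch, Papadimitriou and Vavasis (1989) asked how many evaluations any method needs for a Lipschitz self-map of a cube. By hiding the fixed point at the end of a long tube, they obtained a lower bound with exponent $d-2$, and the sharp exponent $1$ in the plane. Chen and Deng (2008) showed that the deterministic order is $(L/\varepsilon)^{d-1}$ for every $d\ge2$. Their upper bound extends to any known compact convex domain by composing with the nearest point projection. Chen and Teng (2007) proved that randomization does not lower the exponent.

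Later work has varied the rules. Brânzei and Li (2022) limit the number of rounds of evaluation, and Chen, Li and Yannakakis (2024) obtain much smaller bounds for contractions in the maximum norm. In all of these papers the whole domain is available from the outset. For domain free procedures, the best bounds we can extract from earlier work are the exponent $d-1$ from below and the exponent $d$ from above. The latter follows from a packing argument applied to McLennan and Tourky (2005).

Several of our tools are borrowed. Bisection guided by the topological degree appears in Kearfott (1979), and a combinatorial version underlies the algorithm of Chen and Deng. Adding a unit ball to a convex set in order to control its curvature is a device of Dudley (1974). We turn paths into functions in the spirit of Hirsch, Papadimitriou and Vavasis. Keeping the end of a path in a large unexamined component is the adversary strategy of Llewellyn, Tovey and Trick (1989). What is new is the treatment of the growing hull, both in the algorithm and in the adversary.

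## 3 Domain Free Procedures

Fix $d\ge2$. Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $\pi_K$ be the nearest point projection onto a compact convex set $K$. Both $\pi_K$ and $\mathrm{id}-\pi_K$ are $1$-Lipschitz. Constants implied by $O$, $\Omega$ and $\Theta$ depend only on $d$, and "small $\varepsilon$" means below a threshold that depends only on $d$.

An *instance* is a pair $(C,f)$ in which $C$ is compact and convex, $0\in C\subset B$, and $f:C\to C$. It is an *$L$-instance* if $f$ is $L$-Lipschitz. A *procedure* sets $x_1=0$ and chooses each $x_{m+1}$ as a function of the values $y_1=f(x_1),\dots,y_m=f(x_m)$. It may depend on $L$ and $\varepsilon$. It stops at the first $m$ with $\|y_m-x_m\|\le\varepsilon$, and this $m$ is its *cost*.

A procedure is *domain free* if, on every $L$-instance $(C,f)$, all the points it chooses lie in $C$. Let $Q(L,\varepsilon)$ be the least worst case cost, over $L$-instances, of a domain free procedure. A *randomized* domain free procedure is a probability distribution over domain free procedures.

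**Lemma 1.** *A procedure is domain free if and only if, on every $L$-instance, each $x_{m+1}$ lies in $K_m:=\operatorname{conv}\{0,y_1,\dots,y_m\}$.*

*Proof.* The condition is sufficient because $C$ is convex. For necessity, suppose inductively that $x_1,\dots,x_m\in K_m$. Then $(K_m,\pi_{K_m}\circ f|_{K_m})$ is an $L$-instance that returns the same first $m$ values. The procedure chooses the same $x_{m+1}$ on this instance, so $x_{m+1}\in K_m$. ■

The *imitation game algorithm* sets $x_{m+1}=\sum_{j\le m}\rho_jy_j$, where $\rho$ is a probability vector satisfying
$$\operatorname{supp}\rho\subset\operatorname*{argmin}_{j\le m}\|x_j-x_{m+1}\|. \tag{2}$$
McLennan and Tourky (2005, Section 3) show that such vectors exist: they are the $I$-equilibria of the imitation game with payoffs $-\|x_i-y_j\|^2$. We say that the algorithm *favors the latest point* if it takes $\rho_m=1$ whenever this satisfies (2). This rule is assumed in their Propositions 11 and 12.

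**Proposition 2.** *However equilibria are selected, the imitation game algorithm has cost at most $1+(1+2L/\varepsilon)^d$ on every $L$-instance. If it favors the latest point and $\varepsilon$ is small, its cost is $\Omega(\varepsilon^{-d})$ on some $2$-instance.*

*Proof.* By (2),
$$\|y_{m+1}-x_{m+1}\|\le\sum_j\rho_j\|f(x_{m+1})-f(x_j)\|\le L\min_{j\le m}\|x_{m+1}-x_j\|.$$
The points chosen before the successful one are therefore more than $\varepsilon/L$ apart. Comparing volumes gives the first claim.

For the second, let $n=\lfloor1/(4\sqrt d\,\varepsilon)\rfloor$. Take a Hamiltonian path of the grid $4\varepsilon\{0,\dots,n-1\}^d\subset B$ that starts at $0$, and insert the midpoints of its edges. This gives points $z_1,\dots,z_N$ with $N=2n^d-1$. Two of them at distance less than $4\varepsilon$ are either consecutive, at distance $2\varepsilon$, or of the form $z_i,z_{i+2}$, at distance $2\sqrt2\varepsilon$.

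Set $f(z_i)=z_{i+1}$ for $i<N$. The images of a close pair of either kind are within $4\varepsilon$ of each other, and every other distance grows by at most $4\varepsilon$. So $f$ is $2$-Lipschitz. The extension theorem of Kirszbraun (1934), followed by $\pi_B$, extends it to a $2$-Lipschitz self-map of $B$. Since $z_m$ is the nearest of $z_1,\dots,z_m$ to $z_{m+1}$, the algorithm visits $z_1,\dots,z_{N-1}$ in turn, and each has residual $2\varepsilon$. ■

## 4 Bisection with a Growing Hull

Until the last result of this section, $(C,f)$ is an arbitrary instance and no continuity is assumed. Fix $0<r\le\varepsilon\le1$. An *$(r,\varepsilon)$-certificate* consists of finitely many evaluated points $p_i$, any two within distance $r$, and convex weights $\lambda_i$ such that
$$\Big\|\sum_i\lambda_i\big(f(p_i)-p_i\big)\Big\|\le\varepsilon .$$
This is the form of approximation suited to Kakutani's theorem. If $f$ is a selection from an upper semicontinuous correspondence with closed convex values, then certificates with $r,\varepsilon\to0$ accumulate only at fixed points of the correspondence.

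Put $\Delta=r/9$ and $\delta=\Delta/\sqrt d$. Triangulate $\mathbb R^d$ with vertex set $\delta\mathbb Z^d$ so that every cube of the lattice is a union of simplices. The Freudenthal triangulation (Todd (1976)) does this. Each simplex has diameter at most $\Delta$.

The procedure works in *rounds*. It maintains a polytope $K$, initially $\{0\}$, which is fixed during a round and enlarged between rounds. A vertex $v$ is *near* if $\operatorname{dist}(v,K)\le4\Delta$, and *far* otherwise. Its *label* is
$$g(v)=\begin{cases}\pi_K(v)-v&\text{if $v$ is far,}\\ f(p_v)-p_v&\text{if $v$ is near.}\end{cases}$$
Here $p_v=\pi_K(v)$ until the first time that the label of $v$ is requested while $v$ is near. At that time $f(p_v)$ is evaluated, and $p_v$ and the label are stored permanently.

Thus far labels are free, each vertex costs at most one evaluation in total, and $\|p_v-v\|\le4\Delta$ for every near vertex. During a round every vertex has a definite label, requested or not. We extend $g$ affinely over each simplex.

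A *cube of size $j\ge0$* is a cube of the grid $2^j\delta\mathbb Z^d$, of side $2^j\delta$.

**Lemma 3.** *In each round one can find a simplex, and positive convex weights on its vertices under which the labels average to zero, by requesting only the labels on the boundaries of at most $2^d$ cubes of each size. All these cubes lie in $[-3,3]^d$.*

*Proof.* Let $R$ be the least number of the form $2^k\delta$ such that $K+4\Delta B$ lies in the interior of $[-R,R]^d$. Then $k\ge1$ and $R\le2(1+4\Delta)<3$. All vertices on the boundary of this cube are far, and $g$ points strictly inward across each facet. Hence $g$ has the same degree on the cube as $-\mathrm{id}$, which is nonzero.

Divide the cube into $2^d$ equal cubes and request the labels on their boundaries. If $g$ vanishes on one of these boundaries we are done. Otherwise these labels determine the degrees of $g$ on the smaller cubes, and by additivity one of the degrees is nonzero. Repeat in that cube. If a cube of size $0$ is reached, it contains a zero of $g$ and all its labels are known. ■

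**Lemma 4.** *The simplex of Lemma 3 has a near vertex. Either the points $p_v$ of its near vertices, with the normalized weights, form an $(r,\varepsilon)$-certificate, or one of them satisfies $\operatorname{dist}(f(p_v),K)\ge\varepsilon/3$.*

*Proof.* The far labels in the simplex have norm greater than $4\Delta$ and lie within $\Delta$ of one another, so they cannot average to zero. Hence there is a near vertex. Let $\bar g$ be the normalized weighted average of the near labels. The points $p_v$ are within $9\Delta=r$ of one another, so we have a certificate if $\|\bar g\|\le\varepsilon$.

Suppose that $\|\bar g\|>\varepsilon$. Then the simplex has a far vertex $v'$. Write $q=\pi_K(v')$ and $v'-q=D\omega$, where $\|\omega\|=1$ and $D>4\Delta$. The vector $\bar g$ is a positive multiple of the weighted average of $-g$ over the far vertices, and this average is within $D/4$ of $D\omega$. Therefore $\langle\bar g,\omega\rangle\ge\frac35\|\bar g\|$, and some near vertex $v$ satisfies
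$$\langle f(p_v)-p_v,\omega\rangle>\tfrac35\varepsilon .$$
Since $\|p_v-v'\|\le5\Delta$, we also have $\langle p_v-q,\omega\rangle\ge D-5\Delta>-\Delta$. Adding these inequalities gives
$$\langle f(p_v)-q,\omega\rangle>\tfrac35\varepsilon-\tfrac19\varepsilon>\tfrac13\varepsilon .$$
On the other hand $\langle x-q,\omega\rangle\le0$ for all $x\in K$. ■

In the first case the search is over. In the second we replace $K$ by $\operatorname{conv}(K\cup\{f(p_v)\})$ and start a new round. Every evaluation is made in the convex hull of $0$ and earlier values.

**Lemma 5.** *The number of rounds is $O(\varepsilon^{-(d+1)/2})$.*

*Proof.* Suppose that a point $y$ with $\operatorname{dist}(y,K)\ge\varepsilon/3$ is added to $K$. The hyperplane supporting $K+B$ in the direction $y-\pi_K(y)$ leaves on its other side a cap of $y+B$ of height $\varepsilon/3$. This cap contains a cone of height $\varepsilon/3$ and base radius $\sqrt{\varepsilon/3}$. So the volume of $K+B$ grows by $\Omega(\varepsilon^{(d+1)/2})$. But $K+B\subset2B$ throughout. ■

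**Proposition 6.** *On every instance the procedure finds an $(r,\varepsilon)$-certificate with $O(r^{-(d-1)}\varepsilon^{-(d+1)/(2d)})$ evaluations.*

*Proof.* Let $E$ be the number of rounds. By Lemma 3, the number of distinct cubes of size $j$ examined in all rounds together is at most $2^dE$, and also at most $(6/(2^j\delta))^d$. Each has $O(2^{j(d-1)})$ vertices on its boundary. The number of evaluations is therefore at most a constant times
$$\sum_{j\ge0}2^{j(d-1)}\min\{E,\,(2^j\delta)^{-d}\}.$$
Split the sum where $2^j=\delta^{-1}E^{-1/d}$. Since $d\ge2$, the terms increase geometrically before this point and decrease geometrically after it. So the sum is $O(\delta^{-(d-1)}E^{1/d})$, and Lemma 5 completes the proof. ■

**Theorem 7.** *For each $0<\varepsilon\le1$ there is a domain free procedure whose cost on every $L$-instance, for every $L\ge2$, is $O\big((L/\varepsilon)^{d-1}\varepsilon^{-(d+1)/(2d)}\big)$.*

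*Proof.* Compute $(r,\varepsilon/2)$-certificates for $r=\varepsilon/2,\varepsilon/4,\dots$, starting afresh each time. Every point of such a certificate has residual at most $\varepsilon/2+(L+1)r$. So the procedure stops while $r\ge\varepsilon/(4(L+1))$. The bounds of Proposition 6 form a geometric series dominated by its last term. ■

## 5 From Flows to Lower Bounds

Write points of $\mathbb R^d$ as $x=(u,z)$ with $u\in\mathbb R^{d-1}$. All our examples have the same domain,
$$C=[-2,2]^{d-1}\times[-A,A],\qquad A=4d+1 .$$
Shrinking by a factor that depends only on $d$ puts $C$ inside $B$. This preserves Lipschitz constants and changes the tolerance by that factor. So we may work with $C$ itself, and with procedures that obey the condition of Lemma 1.

### 5.1 Functions from flows

The *height* of $x$ is $h(x)=z+\|u\|^2$. On $C$ this function is $5\sqrt d$-Lipschitz. Let $\delta>0$ be a mesh, to be chosen below. For $(i,k)\in\mathbb Z^{d-1}\times\mathbb Z$, the *cell* with *position* $i$ and *level* $k$ is
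$$\big\{x:\ (u,h(x))\in\delta(i,k)+\delta[-\tfrac12,\tfrac12)^d\big\}.$$
Two cells are *adjacent* if their indices differ by a unit coordinate vector. A cell is *inner* if $\delta\|(i,k)\|_\infty\le1$.

A *flow* is an antisymmetric assignment of integers to ordered pairs of adjacent cells. We identify a directed walk with the flow that sends one unit along each of its steps. A cell is *active* if the flow between it and some neighbor is nonzero. The *stem* is the flow that sends one unit from $(0,k-1)$ to $(0,k)$ for every $k\le0$. A flow is *admissible* if:

- its values are at most $4$ in absolute value;
- it differs from the stem only between inner cells;
- its net inflow is one at a single cell, called the *head*, and zero at every other cell.

**Lemma 8.** *There is a constant $\Lambda$, depending only on $d$, with the following property. If $\delta,\varepsilon\le1/10$, one can assign to each admissible flow $\varphi$ a function $f_\varphi:C\to C$ such that:*

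*(a) $f_\varphi$ is $(1+2\Lambda\varepsilon/\delta)$-Lipschitz;*

*(b) $\|f_\varphi(x)-x\|\le2\varepsilon$, with equality unless $x$ is in the head;*

*(c) $f_\varphi(x)$ depends only on $x$ and the flows between the cell of $x$ and its neighbors;*

*(d) if the cell of $x$ is inactive, then $f_\varphi(x)=x-2\varepsilon e_d$ or $h(f_\varphi(x))\le0$.*

*Proof.* We construct a vector field $V$ and set $f_\varphi(x)=x+2\varepsilon V(x)$. For $u\in\mathbb R^{d-1}$ define
$$\beta(u)=\Big(-\sin\theta\,\frac u{\|u\|},\ \cos\theta\Big),\qquad\theta=\min\{2\pi\|u\|,\pi\}, \tag{3}$$
with $\beta(0)=e_d$. This map equals $-e_d$ when $\|u\|\ge\frac12$, and it takes the open ball of radius $\frac12$ homeomorphically onto the rest of $S^{d-1}$.

In the coordinates $(u,h)/\delta$ the closures of the cells are unit cubes. Orient the facets perpendicular to the axis $e_a$ by the normal $e_a$, and orient $S^{d-1}$ so that $\beta$, viewed as a map on a facet perpendicular to $e_d$, has degree one. For each axis $a$ and each integer $n$ with $|n|\le4$, fix a Lipschitz map of degree $n$ from such a facet to $S^{d-1}$ that equals $-e_d$ on the relative boundary. Use the constant map when $n=0$, and use $\beta$ when $a=d$ and $n=1$. On each facet let $V$ be the map whose degree is the flow across that facet in the direction $e_a$.

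The degree of $V$ on the boundary of a cell is then the net outflow of the cell. For every cell but the head this is zero. By Hopf's theorem (Milnor (1965)), a map of degree zero from $S^{d-1}$ to itself is null homotopic, so $V$ extends to a map from the cell to $S^{d-1}$. The extension can be taken to be Lipschitz.[^1] In the head take any Lipschitz extension with values in $B$.

Fix one extension for each of the finitely many patterns of flow around a cell. For an inactive cell use the constant $-e_d$. For a cell crossed only by one unit going straight up, use $\beta$, independently of the last coordinate. The resulting field is continuous and $O(1/\delta)$-Lipschitz on each cell in the coordinates $(u,h)$. Hence it is $O(1/\delta)$-Lipschitz on $C$.

It remains to adjust $V$ near the floor of $C$. Where $z\le-A+2$ we have $h\le-3$, so the flow is the stem and $V(x)=\beta(u/\delta)$. In this region use (3) with the angle
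$$\theta=\min\{2\pi\|u\|/\delta,\ \gamma(z)\},$$
where $\gamma=\pi/2$ for $z\le-A+1$ and $\gamma$ rises linearly to $\pi$ at $z=-A+2$. The field remains continuous and has norm one in this region. It is still $O(1/\delta)$-Lipschitz because $\sin\theta\le2\pi\|u\|/\delta$. This proves (a), (b) and (c).

In the adjusted region the horizontal step is directed toward the axis $u=0$, and the vertical step is nonnegative within distance $1$ of the floor. So there $f_\varphi(x)\in C$ and $h(f_\varphi(x))<0$. Elsewhere, points of inactive cells move straight down, and points of active cells are more than $2\varepsilon$ from the boundary of $C$. This proves (d) and shows that $f_\varphi(C)\subset C$. ■

[^1]: Subtract a Lipschitz $\mathbb R^d$-valued extension from the continuous one. Approximate the difference within $1/2$ by a smooth map that vanishes on the boundary, add the Lipschitz extension back, and normalize.

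Given $L\ge2$ and small $\varepsilon$, put
$$\delta=\frac{2\Lambda\varepsilon}{L-1},$$
so that every $f_\varphi$ is $L$-Lipschitz. Let $b$ be the least integer with $b\delta>\delta+10\sqrt d\,\varepsilon$, and set
$$\xi=b\delta,\qquad w=\big\lceil3\sqrt\xi/\delta\big\rceil .$$
Then $\delta=\Theta(\varepsilon/L)$, $\xi=\Theta(\varepsilon)$ and $2\le b\le w$. The next lemma says that an evaluation in an active cell lets the procedure climb fewer than $b$ levels. At comparable levels, it also lets the procedure move fewer than $w$ positions sideways.

**Lemma 9.** *Run a domain free procedure on $f_\varphi$, and suppose that $x_{m+1}$ lies in a cell $(i,k)$ with $k\ge1$. Then one of $x_1,\dots,x_m$ lies in an active cell $(i',k')$ such that $k'>k-b$, and such that $\|i-i'\|_\infty<w$ if $k'\le k+b$.*

*Proof.* Let $G$ consist of the points of $C$ with $h\le0$, together with those $y_j$, $j\le m$, for which $x_j$ lies in an active cell. The set
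$$D=\operatorname{conv}G+\{-te_d:t\ge0\}$$
is convex and contains $0$. By Lemma 8(d), if $x_j\in D$ and $j\le m$, then $y_j\in D$. Lemma 1 and induction give $x_{m+1}\in D$.

So $x_{m+1}=(u,z)$ lies at or below a convex combination $\sum_\alpha\lambda_\alpha x^\alpha$ of points $x^\alpha=(u^\alpha,z^\alpha)$ of $G$. The variance identity, which also drives the proof of Kakutani's theorem in McLennan and Tourky (2005), gives
$$h(x_{m+1})\le h\Big(\sum_\alpha\lambda_\alpha x^\alpha\Big)=\sum_\alpha\lambda_\alpha\big(h(x^\alpha)-\|u^\alpha-u\|^2\big).$$
Hence $h(x_{m+1})\le h(x^\alpha)-\|u^\alpha-u\|^2$ for some $\alpha$. Since $h(x_{m+1})\ge\delta(k-\frac12)>0$, this $x^\alpha$ is a value $y_j$ with $x_j$ in an active cell $(i',k')$. Therefore $h(x^\alpha)\le\delta(k'+\frac12)+10\sqrt d\,\varepsilon$, and
$$\|u^\alpha-u\|^2<\delta(k'-k+b).$$
In particular $k'>k-b$. If $k'\le k+b$, then
$$\delta\|i-i'\|_\infty\le\|u^\alpha-u\|+\delta+2\varepsilon<\sqrt{2\xi}+\xi\le3\sqrt\xi\le\delta w .\qquad■$$

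### 5.2 An itinerary

Let $n=\lfloor1/(4w\delta)\rfloor$ and $M=n^{d-1}$. Let $\sigma_1=0,\sigma_2,\dots,\sigma_M$ be a Hamiltonian path of the grid $4w\{0,\dots,n-1\}^{d-1}$. The flows we construct sweep along this path $T=\lfloor1/(4\xi)\rfloor$ times. Sweep $t$ takes place near level $\ell_t=3bt$.

A *stage* is a pair $(t,j)$ with $1\le t\le T$ and $1\le j\le M$. Stages are ordered lexicographically. Since $w\delta\le4\sqrt\xi$, their number is
$$TM=\Omega\big(\varepsilon^{-(d+1)/2}\big). \tag{4}$$

The itinerary depends on a positive integer $s\le w$ and on offsets $o_t\in\{0,\dots,w-1\}^{d-1}$ with $o_1=0$, which will be specified later. Within sweep $t$ we use the following positions.

- *Site $j$* is $a_{tj}=\sigma_j+o_t$.
- *Plot $j$* is $a_{tj}+\{0,\dots,s-1\}^{d-1}$.
- *Road $j$*, for $j<M$, is the lattice segment from site $j$ to site $j+1$. Its midpoint belongs to both its first half and its second half.

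A cell is *over* a set of positions if its position belongs to that set. The *gate* of stage $(t,j)$ is the cell $(a_{tj},\ell_t)$.

Each stage but the last has a *link*, which is a path of cells from $(a_{tj},\ell_t+b)$ to the next gate. If $j<M$, the link follows the first half of road $j$ at level $\ell_t+b$, descends to level $\ell_t$, and follows the second half. If $j=M$, it climbs to level $\ell_t+2b$, takes a shortest path on that level to position $a_{t+1,1}$, and climbs to level $\ell_{t+1}$. There is also an *initial link*, which climbs from $(0,0)$ to the first gate.

The links are pairwise disjoint simple paths. All the positions above have coordinates in $[0,4wn]$, and all the levels we use lie in $[-w,4bT]$. So, apart from the stem, only inner cells will be used.

A cell $(i,k)$ is *early* for stage $(t,j)$ if one of the following holds, where plots and roads are those of sweep $t$:

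- (E1) $k\le\ell_t-b$;
- (E2) $k\le\ell_t$, and $i$ is in a plot of index at most $j$ or a road of index less than $j$;
- (E3) $k\le\ell_t+b$, and $i$ is in a plot of index less than $j$ or the first half of a road of index less than $j$.

It is *late* for the stage if one of the following holds:

- (L1) $k\ge\ell_t+2b$;
- (L2) $k\ge\ell_t+b$, and $i$ is in a plot or road of index at least $j$;
- (L3) $k\ge\ell_t$, and $i$ is in a plot of index greater than $j$ or the second half of a road of index at least $j$.

Three facts follow directly from the definitions.

- (F1) A cell that is early for a stage is early for all later stages. A cell that is late for a stage is late for all earlier stages. The stem and the initial link are early for every stage.
- (F2) The following are late for stage $(t,j)$: its link, the cells over its plot at level $\ell_t+b$, and the cells over the next stage's plot at or above the level of the next gate.
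- (F3) The link of stage $(t,j)$, and the cells over its plot at levels at most $\ell_t+b$, are early for the next stage.

**Lemma 10.** *Fix a stage and run a domain free procedure on $f_\varphi$. If every active cell containing one of $x_1,\dots,x_m$ is early, then none of $x_1,\dots,x_{m+1}$ lies in a late cell.*

*Proof.* Suppose that one of these points lies in a late cell $(i,k)$. Then $k\ge\ell_t\ge1$, and Lemma 9 supplies an early cell $(i',k')$ with $k'>k-b\ge\ell_t-b$. This cell satisfies (E2) or (E3). Hence $k'\le\ell_t+b\le k+b$, and so $\|i-i'\|_\infty<w$. Also $k<k'+b\le\ell_t+2b$, which excludes (L1).

In the maximum norm, a site is at distance at least $4w$ from every other site of its sweep, and from every road of which it is not an endpoint. If (L2) holds, then $k'>\ell_t$, so (E3) holds. Now $i'$ is within $2w$ of a site of index less than $j$, while $i$ is within $w$ of a site or road of index at least $j$. If (L3) holds, then $i$ is within $2w$ of a site of index greater than $j$, while $i'$ is within $w$ of a site of index at most $j$ or a road of index less than $j$. In both cases $\|i-i'\|_\infty\ge w$, a contradiction. ■

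### 5.3 Deterministic procedures

We now give each stage its own hiding place. Set
$$s=\Big\lfloor\tfrac12\big(bw^{d-1}\big)^{1/d}\Big\rfloor,\qquad q=\lfloor w/s\rfloor,\qquad\nu=\big\lfloor s^{d-1}/(4d)\big\rfloor .$$
We have $s\le w$ because $b\le w$. Moreover
$$\big(bw^{d-1}\big)^{1/d}\ge\xi^{(d+1)/(2d)}/\delta\ge\xi^{-(d-1)/(2d)} .$$
So for small $\varepsilon$ the integer $s$ is large, $\nu\ge1$, and
$$\nu=\Omega\Big(\big(\varepsilon^{(d+1)/(2d)}/\delta\big)^{d-1}\Big). \tag{5}$$

Let the offsets $o_t$ cycle through the $q^{d-1}$ points of $s\{0,\dots,q-1\}^{d-1}$, starting at $0$. The *tower* of stage $(t,j)$ consists of the cells over its plot with $\ell_t-s<k\le\ell_t+b$. Its *room* is the part with $k\le\ell_t$, which is a cube of $s^d$ cells.

The towers are pairwise disjoint. Indeed, the plots of two different stages meet only if the stages have the same $j$ and the same offset. Their values of $\ell_t$ then differ by at least $3bq^{d-1}$. This is at least $s+b$, because
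$$bq^{d-1}\ge\frac{bw^{d-1}}{(2s)^{d-1}}\ge2s .$$

A cell is *marked* once the procedure has been given the value at one of its points.

**Lemma 11.** *Suppose that at most $\nu$ cells of a tower are marked. Then the unmarked cells of its room have a connected component, called the core, that contains at least three quarters of the room. Some vertical column of the tower has no marked cell and meets the core.*

*Proof.* Choose two cells of the room independently and uniformly, and join them by changing one coordinate at a time, in a fixed order. For each of the $d$ segments of this path, the line carrying it passes through a given cell with probability $s^{-(d-1)}$. So the path avoids all marked cells with probability at least $1-d\nu s^{-(d-1)}\ge\frac34$. The probability that the two cells lie in a common component is at most the fraction of the room occupied by the largest component. This proves the first claim.

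At least three quarters of the columns of the tower have no marked cell, so one of them meets the core. ■

**Theorem 12.** *For $d\ge2$, $L\ge2$ and small $\varepsilon$,*
$$Q(L,\varepsilon)=\Theta\big((L/\varepsilon)^{d-1}\,\varepsilon^{-(d+1)/(2d)}\big).$$

*Proof.* The upper bound is Theorem 7. For the lower bound we describe an adversary against an arbitrary domain free procedure.

The adversary maintains a walk that starts at $(0,0)$ and is initially the initial link. The current flow $\varphi$ is the stem plus the walk, so its head is the last cell of the walk. Each point $x$ is answered with $f_\varphi(x)$. The head is always kept unmarked, and the walk is extended only through unmarked cells. We check below that $\varphi$ remains admissible. By Lemma 8(c), at every moment all the answers given so far are values of the current $f_\varphi$. By Lemma 8(b), all of them have residual $2\varepsilon$.

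The adversary goes through the stages in order. At the start of stage $(t,j)$ three conditions hold:

1. The head is at the gate.
2. The whole walk is early.
3. No cell over the plot at a level $k\ge\ell_t$ is marked.

They hold for the first stage because nothing has been evaluated.

*Hiding.* As long as fewer than $\nu$ cells of the tower are marked, the adversary keeps the head in the core. If this phase occurs at all, the gate is initially in the core. This is because the top layer of the room is unmarked and connected, and it meets the column given by Lemma 11.

When the procedure proposes a point, let $H$ be the present core, and let $H'$ be the core that will result from marking the cell of that point. Both contain most of the room, so they meet, and hence $H'\subset H$. If the head is not in $H'$, extend the walk along a shortest path in $H$ to $H'$. Then answer and mark the cell. The walk remains early by (E2).

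*Leaving.* The stage ends when at least $\nu$ cells of its tower are marked, which may already be so when it starts. Suppose it is not the last stage. By Lemma 10 no late cell is marked.

There is a simple path of unmarked cells in the tower from the head to $(a_{tj},\ell_t+b)$. If no point was answered during the stage, go straight up from the gate. Otherwise exactly $\nu$ cells of the tower are marked. In that case go through the core to the column given by Lemma 11, climb it, cross the top layer of the tower, and erase any loops. The top layer is unmarked by (F2).

Append this path to the walk, followed by the link, which is also unmarked by (F2). By (F1), (F2) and (F3), the three conditions hold for the next stage.

*Admissibility.* A cell entered while hiding either leaves the core immediately, or becomes the head and leaves the core when the head next moves within the room. Cores only shrink and rooms are disjoint, so each cell is entered at most once while hiding. It is entered at most once by the paths used to leave towers, at most once by links, and at most once by the stem. Thus no flow exceeds $4$ in absolute value, and $\varphi$ is admissible.

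The last stage cannot end until each of the $TM$ disjoint towers contains $\nu$ marked cells. So the adversary answers at least $TM\nu$ points. The flow at that moment defines an $L$-Lipschitz function on which all these evaluations fail. By (4) and (5),
$$TM\nu=\Omega\Big(\delta^{-(d-1)}\,\varepsilon^{-\frac{d+1}2+\frac{(d+1)(d-1)}{2d}}\Big)=\Omega\big((L/\varepsilon)^{d-1}\varepsilon^{-(d+1)/(2d)}\big).\qquad■$$

### 5.4 Randomized procedures

Against a randomized procedure the flow must be chosen in advance. We use flat hiding places and fill them with the random paths of Chen and Teng (2007).

A *path system* on $\{0,\dots,w-1\}^D$ is a vertex disjoint union of one directed path and any number of directed cycles in the grid graph. A query at a vertex returns its predecessor and successor, or reports their absence. Chen and Teng (2007, Theorems 2.6 and 3.1 of the arXiv version) prove the following for each $D\ge2$ and all large $w$: a randomized algorithm that is given the start of the path, and always finds its end, makes $\Omega(w^{D-1})$ expected queries on some path system.

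By the minimax theorem (Yao (1977)), there are therefore a starting vertex and a distribution $\mu$ on path systems with that start under which every deterministic algorithm needs $\Omega(w^{D-1})$ expected queries to find the end. We use $D=d-1$. When $D=1$, let $\mu$ be concentrated on any one path.

**Theorem 13.** *For $d\ge2$, $L\ge2$ and small $\varepsilon$, every randomized domain free procedure has expected cost $\Omega(\varepsilon^{-(d-1/2)})$ on some $L$-instance.*

*Proof.* It suffices to treat $L=2$, for which $w=\Theta(\varepsilon^{-1/2})$, and to give a random instance on which every deterministic domain free procedure has this expected cost. Take $s=w$ and let all offsets be zero.

For each stage $(t,j)$, independently draw a path system from $\mu$ and place it over the plot at level $\ell_t$. Let $\varphi$ be the sum of the stem, all the links, and the following pieces for each stage:

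- a fixed simple path over the plot, at level $\ell_t$, from the gate to the starting vertex;
- the path system;
- the vertical path from its end vertex up to level $\ell_t+b$;
- a simple path over the plot, at that level, from there to $(a_{tj},\ell_t+b)$.

This flow is admissible. Its head is $(a_{TM},\ell_T+b)$, which is late for every stage.

The *shaft* of a stage consists of the cells of its vertical path with $\ell_t<k<\ell_t+b$. By (F1), (F2) and (F3), every active cell is early for the stage, late for it, or in its shaft. Let $\tau$ be the first time that the procedure evaluates a point of this shaft. By Lemma 10 and induction, no point evaluated up to and including time $\tau$ lies in a late cell.

The procedure can succeed only in the head, so it cannot stop before time $\tau$. We may assume that $\tau$ is always finite, since otherwise the expected cost is infinite. The shaft of the next stage is late, so the times $\tau$ increase strictly from one stage to the next.

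Now consider a cell that is not late for the current stage. The pieces of later stages, and the last piece of the current stage, consist of late cells and do not touch it. So the flows around it are determined by the path systems of earlier stages and at most one query to the current path system, made at the position of the cell. By Lemma 8(c) the same is true of the values of $f_\varphi$ in the cell.

Let $\tau'$ be the time associated with the preceding stage, with $\tau'=0$ for the first stage. By the last paragraph, applied to the preceding stage, the run up to time $\tau'$ is determined by the earlier path systems. Conditional on these, the current path system has distribution $\mu$. The evaluations at times $\tau'+1,\dots,\tau$ then simulate a deterministic algorithm that finds its end with at most $\tau-\tau'$ queries. Thus
$$\mathbb E[\tau-\tau']=\Omega(w^{d-2}).$$
When $d=2$ this holds because $\tau>\tau'$. Summing over the stages and using (4), the expected cost is
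$$\Omega\big(\varepsilon^{-(d+1)/2}\,\varepsilon^{-(d-2)/2}\big)=\Omega\big(\varepsilon^{-(d-1/2)}\big).\qquad■$$

## 6 Concluding Remarks

In fixed dimension $d\ge2$, not knowing the domain multiplies the deterministic worst case cost of an approximate fixed point by a factor of order $\varepsilon^{-(d+1)/(2d)}$. The hard examples all live on one box. The cost arises because the procedure must allow for the possibility that the domain ends just beyond what it has seen.

The result extends in two directions without new arguments. First, the proof of Theorem 12 applies to any fixed $L>1$ if the constants are allowed to depend on $L$, so the exponent is the same. Second, Proposition 6 is optimal among deterministic domain free procedures when $r\le\varepsilon/2$ and $\varepsilon$ is small. Indeed, if $L=\varepsilon/r$, then every point of an $(r,\varepsilon)$-certificate for an $L$-instance has residual at most $3\varepsilon$, and Theorem 12 applies.

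For randomized procedures and fixed $L\ge2$, our bounds place the exponent between $d-\frac12$ and $d-\frac12+\frac1{2d}$. We do not know whether randomization helps. Nor do we know whether some other rule for selecting equilibria allows the imitation game algorithm itself to attain (1). Theorem 12 shows that no deterministic rule can do better.
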